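# Statistical Diffusion Inference without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In many stochastic systems the noise acts in only a few directions, and these directions are unknown and vary in space. We study nonparametric inference for
$$dx_t=b(x_t)\,dt+\Sigma(x_t)\,dw_t$$
in dimension $d$, from one trajectory of length $T$ sampled with step $\tau$, when the diffusion tensor $D=\frac12\Sigma\Sigma^\top$ may be singular. We show that the minimax rates are set by Hörmander's bracket filtration. Suppose the coefficients have smoothness $s$ and a direction $\xi$ is first reached by Lie brackets of weight $j$. In a high-frequency regime, the minimax squared error for $D\xi$ is then
$$(T/\tau^{j})^{-\frac{2s}{2s+d}},$$
and the drift in that direction has effective sample size $T/\tau^{j-1}$. The known elliptic rates are the case $j=1$. One closed-form estimator attains all these rates at once, without knowing the rank of $D$ or any bracket. As a consequence, the range of $D$ is learned with effective sample size $T/\tau^2$ or $T/\tau^3$, according to whether the Frobenius integrability condition fails or holds.

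## 1 Introduction

A thin rod in a gel slides along its axis but not sideways. A self-propelled particle receives noise only through its orientation. Such systems are diffusions with a singular, spatially inhomogeneous diffusion tensor. The noise reaches the remaining directions indirectly, through Lie brackets of the driving vector fields (Hörmander 1967). When the equation is unknown, the directions in which the noise acts must themselves be inferred.

For uniformly elliptic diffusions on the torus, Ren, Lu, Ying and Rotskoff (2024) analyze neural least-squares estimators built from $N=T/\tau$ observations. Up to logarithms, their squared errors are $T^{-2s/(2s+d)}+\tau$ for the drift and $N^{-2s/(2s+d)}+\tau+T^{-1}$ for the diffusion tensor. The leading terms express the usual rule that the drift is learned from $T$ effective samples and the diffusion tensor from $T/\tau$.

We determine what replaces this rule when ellipticity is removed. The two sample sizes are the first members of a sequence $T,\ T/\tau,\ T/\tau^2,\dots$, and the bracket geometry selects the member that applies to each direction. Degeneracy therefore makes inference easier. Least squares does not realize this gain, because the extra information lies in unknown nonlinear combinations of the increments that fluctuate very little.

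### 1.1 Contribution

- We obtain matching upper and lower bounds, with no logarithmic gap, for the drift and the diffusion tensor of Hörmander diffusions of arbitrary step. Brackets involving the drift are allowed. The lower bound holds locally around every smooth regular model.
- We construct an estimator that attains these bounds in all directions simultaneously by minimizing one quadratic function. It finds the low-variance combinations of increments from the data.
- We show that the minimax rate for the range of $D$ takes exactly two values, separated by the Frobenius condition.

### 1.2 Related Works

**Nonparametric inference of diffusions.** Minimax theory for the diffusion coefficient was developed by Hoffmann (1999) in dimension one and by Hoffmann and Ray (2025) for a scalar diffusivity in higher dimension. Neural estimators are studied by Oga and Koike (2024), Ren et al. (2024) and Gloter and Yoshida (2026). These works concern the sample sizes $T$ and $N$.

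**Degenerate diffusions.** The closest results are parametric and assume a known splitting of the coordinates into noisy and noiseless blocks (Ditlevsen and Samson 2019). In that setting Gloter and Yoshida (2021) obtain the rate $\sqrt{N/\tau}$ for drift parameters of the noiseless block. Iguchi, Beskos and Graham (2024) obtain $\sqrt{N/\tau^3}$ for a further block. These agree with our effective sample sizes at weights $3$ and $5$. Nonparametric work treats kinetic equations in known position and velocity coordinates (Cattiaux, León and Prieur 2014; Dexheimer and Strauch 2022). Jacod and Podolskij (2013) and Reiß and Winkelmann (2023) test the rank of a volatility process. We know of no earlier nonparametric minimax result for the coefficients under an unknown bracket geometry.

**Tools.** The estimator combines multi-lag extrapolation (Stanton 1997), generator-based moment conditions (Hansen and Scheinkman 1995) and inverse-covariance weighting (Hansen 1982). Its analysis adapts privileged coordinates (Bellaïche 1996) to finite smoothness. The lower bound uses the Malliavin representation of the score (Gobet 2001) and the small-time analysis of Kusuoka and Stroock (1985, 1987).

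**Notations.** We write $\lesssim$ for inequality up to a constant. For a random quantity, $Y=\mathcal O(a)$ means $\|Y\|_{L^p}\le C_p\,a$ for every $p<\infty$. For a polynomial, $|\cdot|$ is the Euclidean norm of its coefficients. Vector fields are identified with first-order differential operators. The law of the process started at $x$ is $\mathbb P_x$.

## 2 Problem Setting

We observe $x_0,x_\tau,\dots,x_{N\tau}\in\mathbb R^d$, with $T=N\tau$, from the Itô equation
$$dx_t=b(x_t)\,dt+\Sigma(x_t)\,dw_t,\qquad \Sigma(x)\in\mathbb R^{d\times r}.\tag{1}$$
We call $\theta=(b,\Sigma)$ a model. The coefficients are to be estimated at a point $z$ of the torus $\mathbb T^d$. We write $B_h$ for the ball of radius $h$ around $z$, identified with its periodic copies. Fix integers $s>k\ge1$ and constants $M\ge 1$, $t_0>0$.

**Assumption 1 (Periodicity and smoothness).** The functions $b$ and $\Sigma$ are $1$-periodic, with $C^s$ norms at most $M$.

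**Assumption 2 (Mixing).** On the torus, the transition density satisfies $p_{t_0}(x,y)\le M$ for all $x,y$, and $p_{t_0}(x,y)\ge1/M$ for all $x$ and all $y\in B_{1/M}$.

By Doeblin's theorem, the process on the torus is then uniformly exponentially ergodic. Its stationary law $\Pi$ has density at most $M$, and at least $1/M$ on $B_{1/M}$. We take $x_0\sim\Pi$ in $[0,1)^d$.

**Assumption 3 (Sampling).** We have $\tau\to0$ and $\tau^{-\beta}\le T\le\tau^{-(s+d/2-k)}$ for a fixed $\beta>kd/(2s)$.

**Remark 1.** This range is nonempty for suitable $\beta$ because $s>k$. Any fixed scaling $T=\tau^{-\beta}$ with $\beta>0$ lies in it once $s$ is large enough.

For $0\le j\le k$ define
$$h_j=(\tau^j/T)^{\frac1{2s+d}},\qquad \rho_j=h_j^s=(T/\tau^j)^{-\frac s{2s+d}}.$$
Assumption 3 gives, for some $\beta'>0$,
$$\sqrt\tau\le h_j\to0,\qquad Th_j^d\ge\tau^{-\beta'},\qquad \rho_j^2=\frac{\tau^j}{Th_j^d}=o(\tau^j).\tag{2}$$

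Let $V_1,\dots,V_r$ be the columns of $\Sigma$, and put $V_0=b-\frac12\sum_{i\ge1}\nabla_{V_i}V_i$. The generator is
$$L=b\cdot\nabla+D:\nabla^2=V_0+\tfrac12\sum_{i\ge1}V_i^2=v\cdot\nabla+\nabla\cdot(D\nabla),$$
where
$$v=b-\nabla\cdot D=V_0-\tfrac12\sum_{i\ge1}(\nabla\cdot V_i)V_i.\tag{3}$$
For $\xi\in\ker D$ we have $\xi\cdot v=\xi\cdot V_0$. This quantity is the velocity across the noise directions. Unlike $\xi\cdot b$, it does not depend on the choice of coordinates.

## 3 Degenerate Diffusion Estimator

### 3.1 Moment Estimators

Split the data into $n=\lfloor N/s\rfloor$ blocks starting at the times $t_m=ms\tau$. Given a bandwidth $h$, let $u_m=(x_{t_m}-z)/h$, using the nearest periodic copy of $z$. Define the local average
$$\langle f\rangle_h=\frac1{nh^d}\sum_{m=0}^{n-1}\mathbf 1\{|u_m|\le1\}\,f_m .$$

Let $\Phi$ be the space of polynomials $\phi(u,y,t)$ on $\mathbb R^d\times\mathbb R^d\times\mathbb R$ of degree at most $9s$ with $\phi(u,0,0)=0$. The three arguments stand for position, increment and elapsed time. The observed rate of change of $\phi$ in block $m$ is
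$$(R\phi)_m=\frac1\tau\sum_{l=1}^s\gamma_l\,\phi\big(u_m,\ x_{t_m+l\tau}-x_{t_m},\ l\tau\big),\qquad \gamma_l=\frac{(-1)^{l+1}}{l}\binom sl .$$
The weights satisfy $\sum_l\gamma_l\,l^i=\mathbf 1\{i=1\}$ for $1\le i\le s$.

The hypothesis class $\mathfrak G$ consists of pairs $g=(b',D')$ of polynomials in $x-z$ of degree less than $s$, with $D'$ symmetric. The rate of change predicted by $g$ at $x=z+hu$ is
$$\mathcal A_g\phi(u)=\big(\partial_t+b'(x)\cdot\nabla_y+D'(x):\nabla_y^2\big)\phi(u,0,0).$$
We compare the two through the loss
$$\mathcal L_h(g)=\max_{\phi\in\Phi\setminus\{0\}}\ \frac{nh^d\,\langle R\phi-\mathcal A_g\phi\rangle_h^2}{\langle(R\phi)^2\rangle_h+nh^{d+2s}|\phi|^2}.\tag{4}$$
In the monomial basis, (4) equals $nh^d\,\mu(g)^\top(S+nh^{d+2s}I)^{-1}\mu(g)$. Here $S$ is the empirical second-moment matrix of the $R\phi$, and the vector $\mu(g)$ of average residuals is affine in $g$. Thus $\mathcal L_h$ is a convex quadratic function.

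> **Algorithm 1: Diffusion inference at the point $z$**
>
> 1. Compute $\hat g=(\hat b,\hat D)=\arg\min_{g\in\mathfrak G}\ |g|^2+\sum_{i=0}^k\mathcal L_{h_i}(g)$.
> 2. Return $\hat b(z)$, $\hat D(z)$ and $\hat v(z)=\hat b(z)-\nabla\cdot\hat D(z)$.

**Remark 2.** Monomials of degree three or more in $y$ have $\mathcal A_g\phi=0$ for every $g$. They serve as control variates that cancel noise in the first two moments.

### 3.2 Bracket Geometry

Give the letter $0$ weight $2$ and the letters $1,\dots,r$ weight $1$. The weight $\|I\|$ of a word $I$ is the sum of the weights of its letters. For $I=(i_1,\dots,i_l)$ with $i_1\neq0$, put
$$V_{[I]}=[V_{i_l},[\dots,[V_{i_2},V_{i_1}]\dots]],\qquad E_j(x)=\operatorname{span}\{V_{[I]}(x):\|I\|\le j\}.$$
Thus $E_0=\{0\}$ and $E_1=\operatorname{range}D$. The parabolic Hörmander condition of step at most $k$ states that $E_k=\mathbb R^d$ everywhere. A covector $\xi$ has *weight $j$* at $z$ if it annihilates $E_{j-1}(z)$ but not $E_j(z)$.

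**Definition (Regular model).** Let $1\le j\le k$. A model satisfying Assumption 1 is *$j$-regular* if there are vector fields $Z_1,\dots,Z_d$ with weights $\omega_a\in\{1,\dots,j\}$ such that, on $B_{1/M}$:

- $Z_a$ is a bracket $V_{[I]}$ of weight $\omega_a$ when $\omega_a<j$, and a constant unit vector when $\omega_a=j$;
- $|\det(Z_1,\dots,Z_d)|\ge1/M$;
- $E_i=\operatorname{span}\{Z_a:\omega_a\le i\}$ for every $i<j$.

Up to the value of $M$, this says that $E_1,\dots,E_{j-1}$ have constant dimension near $z$. That holds on an open dense set of points. Every model is $1$-regular, and $2$-regularity means that $D$ has locally constant rank.

A small perturbation can change the dimensions of the $E_i$, so we also allow models that are only close to a regular one. Let $\mathcal N_j(\theta^\circ)$ be the set of models that satisfy Assumptions 1 and 2 and
$$\|b-b^\circ\|_\infty+\|\Sigma-\Sigma^\circ\|_\infty\le\tau^{(j-1)/2}.$$
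By (2), this radius is of larger order than $\rho_{j-1}$ and $\rho_j$. The estimator does not know $\theta^\circ$, and the main case is $\theta=\theta^\circ$.

### 3.3 Convergence Guarantee

Assumption 3 is in force throughout. In Theorems 1 and 2, $\theta^\circ$ is any $j$-regular model, the data come from any $\theta\in\mathcal N_j(\theta^\circ)$, and $\xi$ is any unit covector annihilating the space $E_{j-1}(z)$ of $\theta^\circ$. The constants depend only on $d,r,s,k,\beta,M,t_0$ and the order of the moment.

**Theorem 1 (Upper bound for drift estimation).** *Algorithm 1 satisfies*
$$\xi\cdot(\hat v-v)(z)=\mathcal O(\rho_{j-1}+\rho_j/h_j),\qquad \xi\cdot(\hat b-b)(z)=\mathcal O(\rho_{j-1}+\rho_1).$$

**Theorem 2 (Upper bound for diffusion estimation).** *Algorithm 1 satisfies $(\hat D-D)(z)\,\xi=\mathcal O(\rho_j)$. In particular,*
$$\mathbb E\,\big|(\hat D-D)(z)\,\xi\big|^2\lesssim(T/\tau^j)^{-\frac{2s}{2s+d}}.$$

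**Theorem 3 (Lower bound around every regular model).** *Let $\theta^\circ$ be a $C^\infty$, $j$-regular model with $E_k=\mathbb R^d$ everywhere. Suppose it satisfies Assumptions 1 and 2 with $M/2$ in place of $M$. Let $\xi$ have weight $j$ at $z$. Then, for small $\tau$,*
$$\inf_{\tilde D}\sup_{\theta\in\mathcal N_j(\theta^\circ)}\mathbb E\,|(\tilde D-D(z))\xi|^2\gtrsim\rho_j^2,\qquad
\inf_{\tilde v}\sup_{\theta\in\mathcal N_j(\theta^\circ)}\mathbb E\,|\xi\cdot(\tilde v-v(z))|^2\gtrsim(\rho_{j-1}+\rho_j/h_j)^2 .$$
*The infima range over all estimators, including those that know $\theta^\circ$. The constants may depend on $\theta^\circ$ and $\xi$.*

**Remark 3.** The terms have the following meanings.

- In a direction of weight $j$, the irreducible fluctuation over one step is $\tau^{j/2}$. A change $\varepsilon$ in $\Sigma$ moves the particle by $\varepsilon\sqrt\tau$. The effective sample size is therefore $N\tau^{1-j}$, which gives $\rho_j$.
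- A change $\varepsilon$ in the drift moves the particle by $\varepsilon\tau$. This gives $\rho_{j-1}$. For $j\ge2$, faster sampling improves the drift estimate.
- The term $\rho_j/h_j$ is the cost of the derivative in $v=b-\nabla\cdot D$. It is at most $\rho_{j-1}$ when $T\le\tau^{j-s}$.

When the hypotheses hold uniformly in $z$, the upper bounds integrate to bounds in $L^2(\Pi)$. For $j=1$ this gives squared errors $T^{-2s/(2s+d)}$ for $b$ and $N^{-2s/(2s+d)}$ for $D$, with no condition on the rank.

Let $P$ be the orthogonal projection onto $\operatorname{range}D(z)$. Let $\hat P$ be the projection onto the $r$ leading eigenvectors of $\hat D(z)$.

**Corollary 4 (Dichotomy for the noise subspace).** *Let $\theta^\circ$ be a $C^\infty$ model with $E_k=\mathbb R^d$ everywhere that satisfies Assumptions 1 and 2 for some constant. Suppose that $\Sigma^\circ(z)$ has full column rank $r<d$, and that $E_2$ and $E_3$ have constant dimension near $z$. Put $j=3$ if $E_1$ is involutive near $z$, and $j=2$ otherwise. For $M$ large enough, the minimax value of $\mathbb E\|\tilde P-P\|^2$ over $\mathcal N_j(\theta^\circ)$ is of order $(T/\tau^j)^{-2s/(2s+d)}$, and $\hat P$ attains it.*

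### 3.4 Proof Sketch

The first step is an oracle inequality that involves no geometry. Whenever a test polynomial fluctuates little, the estimator predicts its rate of change accurately. Let $g^*=(b^*,D^*)\in\mathfrak G$ be the Taylor polynomial of $(b,D)$ at $z$.

**Proposition 5.** *Let Assumptions 1–3 hold, and let $h=h_i$ with $0\le i\le k$. Let $\chi\in\Phi$ be nonrandom, of degree at most $4s$, with $|\chi|\lesssim1$. Suppose that*
$$\|\chi(u,x_t-x,t)\|_{L^2(\mathbb P_x)}\lesssim\tau^{(i+1)/2}\qquad\text{for }x=z+hu\in B_h,\ t\le s\tau .$$
*Then the polynomial $e(u)=(\mathcal A_{\hat g}-\mathcal A_{g^*})\chi(u)$ satisfies $|e|=\mathcal O(\rho_i)$.*

The second step constructs such polynomials from the brackets. They appear only in the proof. Let $\zeta^1,\dots,\zeta^d$ be the coframe dual to $Z_1,\dots,Z_d$.

**Proposition 6.** *Let $\theta^\circ$ be $j$-regular. There are polynomials $\chi^a(x;y,t)$ in $(x-z,y,t)$, for $1\le a\le d$, of degree at most $2s$, with bounded coefficients and $\chi^a(x;0,0)=0$, such that:*

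1. *under every $\theta\in\mathcal N_j(\theta^\circ)$, for a process started at $x\in B_{h_{j-1}}$ and for $t\le s\tau$, we have $\chi^a(x;x_t-x,t)=\mathcal O(\tau^{\omega_a/2})$;*
2. *$\nabla_y\chi^a(x;0,0)=\zeta^a(x)+O(|x-z|^2)$;*
3. *the function $f^c(x)=\chi^c(z;x-z,0)$ satisfies $Z_aZ_{a'}f^c(z)=0$ whenever $\omega_a+\omega_{a'}<\omega_c$.*

Applying Proposition 5 to the products $\chi^a\chi^c$ gives Theorem 2. Applying it also to $\chi^c$ gives Theorem 1.

For the lower bound we perturb $\theta^\circ$ along one of its own brackets $U$, of weight $j$. Let $\psi_0$ be smooth and supported in the unit ball. Let $\psi(x)=\kappa h^s\psi_0((x-z)/h)$, extended periodically. For $\lambda\in[0,1]$, define $\theta^\lambda$ by one of the two rules
$$V_0^\lambda=V_0+\lambda\psi U,\qquad h=h_{j-1};\tag{5}$$
$$V_1^\lambda=V_1+\lambda\psi U,\quad V_0^\lambda=V_0-\tfrac\lambda2(V_1\psi)U,\qquad h=h_j.\tag{6}$$
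The other fields are unchanged.

**Proposition 7.** *Let $\theta^\circ$ be as in Theorem 3. For a small fixed $\kappa>0$ and all small $\tau$, both rules give $\theta^1\in\mathcal N_j(\theta^\circ)$. Moreover, the laws of the data under $\theta^\circ$ and $\theta^1$ are at total variation distance at most $1/2$.*

For $j\ge2$ these perturbations leave the range of $D$, so Girsanov's theorem does not apply. We bound the Fisher information of one transition by Malliavin calculus, in a frame rescaled according to the weights.

Appendix A proves Propositions 5–7. Appendix B deduces the results of Section 3.3.

## 4 Examples

On $\mathbb T^3$, let $(x_1,x_2)$ be a position and $2\pi x_3$ an orientation. Put $\mathbf e=(\cos2\pi x_3,\sin2\pi x_3,0)$ and $\mathbf e^\perp=(-\sin2\pi x_3,\cos2\pi x_3,0)$.

A *sliding rod* has $V_1=\partial_3$, $V_2=\mathbf e$ and $V_0=0$, so $[V_1,V_2]=2\pi\mathbf e^\perp$. An *active Brownian particle* has $V_1=\partial_3$ and $V_0=\mathbf e$, so $[V_0,V_1]=-2\pi\mathbf e^\perp$ and $[V_1,[V_0,V_1]]=4\pi^2\mathbf e$.

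In both models every point is regular and Lebesgue measure is stationary. The density $p_1$ is smooth by Hörmander's theorem. By the support theorem, $p_1(x,\cdot)$ is positive on a dense open set. Since $\int p_1(x',y)\,dx'=1$, the Chapman–Kolmogorov equation gives $p_2>0$ everywhere, so Assumption 2 holds. The effective sample sizes are as follows.

| Model | Direction $\xi$ | Weight | For $\xi\cdot v$ | For $D\xi$ |
|---|---|---|---|---|
| Elliptic | any | 1 | $T$ | $T/\tau$ |
| Rod | $\mathbf e^\perp$ | 2 | $T/\tau$ | $T/\tau^2$ |
| Active particle | $\mathbf e^\perp$ | 3 | $T/\tau^2$ | $T/\tau^3$ |
| Active particle | $\mathbf e$ | 4 | $T/\tau^3$ | $T/\tau^4$ |

The rod also shows why least squares is not enough. Here $b=0$, and least squares targets $\mathbb E_x[\Delta x\,\Delta x^\top]/(2\tau)$, where $\Delta x=x_\tau-x$. For $\xi=\mathbf e^\perp(x)$,
$$\frac{\mathbb E_x(\xi\cdot\Delta x)^2}{2\tau}=\frac1{2\tau}\int_0^\tau\mathbb E\sin^2(2\pi w^1_t)\,dt\sim\pi^2\tau,$$
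although $D\xi=0$. This bias exceeds the optimal error $\rho_2=o(\tau)$ throughout the range of Assumption 3.

## 5 Conclusion

The bracket filtration of a diffusion determines how fast each component of its generator can be learned. A weighted moment estimator attains these rates without being told the filtration.

The results do not cover points where the dimensions of the $E_j$ jump, or sampling outside Assumption 3. The estimator uses the smoothness $s$. Its test space is large when $d$ is large, and we have not evaluated it numerically. Replacing the two polynomial classes in (4) by neural networks is a natural next step.

## Appendix A: Detailed Proofs of Section 3.4

Put $L_0=\partial_t+L$ and $L_i=V_i$ for $i\ge1$. For a word $\alpha$, let $L_\alpha$ be the corresponding product of these operators. Let $W_t^\alpha$ be the corresponding iterated Itô integral, with $dw^0=dt$. It satisfies $W^\alpha_t=\mathcal O(t^{\|\alpha\|/2})$ and lies in a Wiener chaos of order at most $\|\alpha\|$.

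**Lemma 8 (Itô–Taylor expansion).** *Let Assumption 1 hold and let $0\le q\le s+1$. Suppose that the derivatives of $f(t,y)$ up to order $q$ are bounded by a fixed polynomial in $|y-x|$. Then, under $\mathbb P_x$ and for $t\le1$,*
$$f(t,x_t)=\sum_{\|\alpha\|<q}L_\alpha f(0,x)\,W_t^\alpha+\mathcal O(t^{q/2}).$$

*Proof.* The cases $q=0,1$ follow from $x_t-x=\mathcal O(\sqrt t)$. For $q\ge2$, apply Itô's formula. The function $L_0f$ has $q-2$ controlled derivatives, and $L_if$ has $q-1$. Expand these by induction and bound the remainders by Burkholder's inequality. ∎

### A.1 Proof of Proposition 5

Let $h\in\{h_0,\dots,h_k\}$. Equip $\Phi$ with the nonrandom Hilbert norm
$$\|\phi\|_h^2=\mathbb E\langle(R\phi)^2\rangle_h+nh^{d+2s}|\phi|^2 .$$

**Lemma 9 (Bias and moments).** *For $\phi\in\Phi$ and a block starting at $x=z+hu\in B_h$,*
$$|\mathbb E_xR\phi-\mathcal A_{g^*}\phi(u)|\lesssim h^s|\phi|,\qquad \|R\phi\|_{L^p(\mathbb P_x)}\le C_p\|\phi\|_h .$$

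*Proof.* Let $F(t)=\mathbb E_x\phi(u,x_t-x,t)$. Then $F(0)=0$ and $F'(t)=\mathbb E_xf(t,x_t)$, where $f=L_0[\phi(u,\cdot-x,\cdot)]$ has $s$ controlled derivatives. By Lemma 8, $F$ is a polynomial in $t$ of degree less than $1+s/2\le s$, up to an error $O(t^{1+s/2}|\phi|)$.

The weights $\gamma_l$ extract the linear coefficient of this polynomial. Hence
$$\mathbb E_xR\phi=f(0,x)+O(\tau^{s/2}|\phi|).$$
Replacing $(b,D)$ by $g^*$ in $f(0,x)$ costs $O(h^s|\phi|)$. Since $\sqrt\tau\le h$, the first bound follows.

For the second bound, apply Lemma 8 with $q=s+1$ to the coordinate functions. The coefficient of $W^\alpha_t$, as a function of $x$, is bounded in $C^{s+1-\|\alpha\|}$. Replace it by its Taylor polynomial at $z$. The resulting error has order
$$h^{s+1-\|\alpha\|}\tau^{\|\alpha\|/2}\le h^s\sqrt\tau .$$
Substituting into $\phi$ gives
$$R\phi=Q(u)+\mathcal O(h^s\tau^{-1/2}|\phi|).$$
Here $Q$ is a polynomial in $u$ of bounded degree, with coefficients in a sum of Wiener chaoses of bounded order. The error is $\mathcal O(\|\phi\|_h)$, because $nh^d\gtrsim1/\tau$ by (2).

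Hypercontractivity gives $\|Q(u)\|_p\le C_p\|Q(u)\|_2$. The function $u\mapsto\mathbb EQ(u)^2$ is a nonnegative polynomial of bounded degree. Its maximum on the unit ball is therefore at most a constant times its integral there. That integral is $\lesssim\|\phi\|_h^2$, because the stationary density is bounded below on $B_h$. ∎

**Lemma 10 (Local averages).** *Let $f_m$ be a fixed functional of the torus path on $[t_m,t_{m+1}]$, with $\|f\|_{L^p(\mathbb P_x)}\le C_p$ for all $x\in B_h$ and all $p$. Then*
$$\langle f\rangle_h-\mathbb E\langle f\rangle_h=\mathcal O\big((Th^d)^{-1/2}\big).$$
*If also $\mathbb E_xf=0$ on $B_h$, then $\langle f\rangle_h=\mathcal O((nh^d)^{-1/2})$.*

*Proof.* The centered transition operator at time $t$ has norm $O(e^{-ct})$ on $L^\infty$ and norm at most $2$ on $L^1(\Pi)$. By interpolation, maximal correlations decay exponentially. For centered variables $S_1,\dots,S_q$ with this decay and for $p\ge2$, Shao (1995, Theorem 1.1) gives
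$$\mathbb E\Big|\sum_i S_i\Big|^p\le C_p\Big[\big(q\max_i\mathbb ES_i^2\big)^{p/2}+q\max_i\mathbb E|S_i|^p\Big].$$
Apply this to the centered versions of $\tau\sum_{t_m\in[i-1,i)}\mathbf 1\{|u_m|\le1\}f_m$. There are $O(T)$ of them, and Jensen's inequality bounds their $p$-th moments by $C_ph^d$. Their sum is thus $\mathcal O(\sqrt{Th^d})$. Dividing by $n\tau h^d\asymp Th^d$ proves the first claim.

In the second case the summands are martingale differences. The Burkholder–Rosenthal inequality gives
$$\mathbb E\big|\sqrt{nh^d}\,\langle f\rangle_h\big|^p\le C_p\big(\mathbb E\langle1\rangle_h^{p/2}+(nh^d)^{1-p/2}\big).$$
The right side is bounded, by the first claim with $f=1$. ∎

*Proof of Proposition 5.* Let $\mathcal G$ be the event that the following hold at each of the $k+1$ bandwidths:

- (a) the denominator of (4) lies between $\frac12\|\phi\|_h^2$ and $2\|\phi\|_h^2$ for all $\phi\in\Phi$;
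- (b) $C^{-1}|e|^2\le\langle e^2\rangle_h\le C|e|^2$ for all polynomials $e(u)$ of degree at most $5s$.

Take a $\|\cdot\|_h$-orthonormal basis $(\phi_\nu)$ of $\Phi$. Its size is a constant. By Lemma 9, we may apply Lemma 10 to the products $R\phi_\nu\,R\phi_{\nu'}$. We also apply it to the monomials in $u$, whose expected Gram matrix is bounded above and below by Assumption 2. Since $Th^d\ge\tau^{-\beta'}$, Markov's inequality gives $\mathbb P(\mathcal G^c)=O(\tau^p)$ for every $p$.

Next apply the second part of Lemma 10 to $R\phi_\nu-\mathbb E_xR\phi_\nu$, and add the bias bound of Lemma 9. We obtain a variable $\Xi=\mathcal O(1)$, with $\Xi\ge1$, such that at each bandwidth
$$|\langle R\phi-\mathcal A_{g^*}\phi\rangle_h|\le\Xi\,(nh^d)^{-1/2}\|\phi\|_h\qquad\text{for all }\phi\in\Phi .$$
On $\mathcal G$, the objective of Algorithm 1 is therefore $\lesssim\Xi^2$ at $g^*$, and hence also at $\hat g$. By (a) and the triangle inequality,
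$$|\langle(\mathcal A_{\hat g}-\mathcal A_{g^*})\phi\rangle_h|\lesssim\Xi\,(nh^d)^{-1/2}\|\phi\|_h\qquad\text{for all }\phi\in\Phi.\tag{7}$$

Take $h=h_i$ and $\phi=e\chi$. This belongs to $\Phi$ because $\deg e\le5s$. The operators $\mathcal A_g$ do not differentiate in $u$, so the left side of (7) equals $\langle e^2\rangle_h$. The hypothesis on $\chi$, together with (2), gives
$$\frac{\|e\chi\|_h^2}{nh^d}\lesssim|e|^2\Big(\frac{\tau^{i-1}}{nh^d}+h^{2s}\Big)\lesssim|e|^2\rho_i^2 .$$
By (b), we conclude that $|e|\lesssim\Xi\rho_i$ on $\mathcal G$.

Finally, we always have $|\hat g|^2\le\sum_i\mathcal L_{h_i}(0)$. By Cauchy–Schwarz and $\langle1\rangle_h\le h^{-d}$, this is at most a fixed power of $1/\tau$. Hence $\mathcal G^c$ contributes negligibly to every moment of $|e|$. ∎

### A.2 Proof of Proposition 6

All vector fields in this subsection belong to $\theta^\circ$, and $h=h_{j-1}$. Add $Z_0=\partial_t+V_0$, with weight $\omega_0=2$, to obtain a frame in space-time. For a multi-index $\nu$, write
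$$Z^\nu=Z_0^{\nu_0}\cdots Z_d^{\nu_d},\qquad\omega(\nu)=\sum_a\nu_a\omega_a .$$
We use one counting fact, which follows by induction. A bracket or product of total weight $q$ has coefficients that are polynomials in the derivatives of $(b^\circ,\Sigma^\circ)$ of order at most $q-1$.

**Step 1: Reordering.** We claim that if $1\le\|\alpha\|=q<j$, then on $B_{1/M}$
$$L_\alpha=\sum_{1\le\omega(\nu)\le q}c_{\alpha\nu}(x)\,Z^\nu\quad\text{with bounded }c_{\alpha\nu}.\tag{8}$$

Write $L_0=Z_0+\frac12\sum V_i^2$. Express each $V_i$, $i\ge1$, through the frame fields of weight one, with $C^s$ coefficients. By Leibniz's rule it remains to order a product of frame fields of total weight at most $q$.

Exchanging two adjacent factors creates a commutator $[Z_a,Z_{a'}]$. By the Jacobi identity it is a section of $E_{q'}$, where $q'=\omega_a+\omega_{a'}<j$. It is thus a combination of frame fields of weight at most $q'$, with coefficients bounded in $C^{s+1-q'}$. Moving these coefficients to the far left differentiates them at most $q-q'$ times. The new products have fewer factors and no larger weight. Induction on the number of factors proves (8).

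**Step 2: Construction.** Replace $(b^\circ,\Sigma^\circ)$ by its Taylor polynomial of degree $s-1$ at $z$. Let $\bar Z_a$ be the fields obtained from it by the same formulas as the $Z_a$. They are polynomial fields with bounded coefficients, and they form a uniformly nondegenerate frame on a fixed ball around $z$.

For $x$ in this ball and $1\le c\le d$, let $F_x^c$ be the polynomial of degree at most $s$ in space and time such that, for all $|\nu|\le s$,
$$\bar Z^\nu F_x^c\ \text{ at position }x\text{ and time }0\ =\ \begin{cases}1,&\bar Z^\nu=\bar Z_c,\\0,&\text{otherwise.}\end{cases}$$
This linear system is block triangular in the order of differentiation. Its diagonal blocks are symmetric powers of the frame matrix. It therefore has a unique solution, whose coefficients are smooth in $x$ with bounded derivatives.

Write $F_x^c$ as a polynomial in the displacement $y$ from $x$ and in $t$. Replace each coefficient by its Taylor polynomial of degree $s-1$ in $x-z$. This defines $\chi^c(x;y,t)$, and $\chi^c(x;0,0)=0$.

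The fields $\bar Z_a$ and $Z_a$, $a\ge1$, agree to first order at $z$. This gives property 2. For property 3, an ordered product $Z_aZ_{a'}f^c(z)$ vanishes by construction. Reversing the order adds $\zeta^c\cdot[Z_a,Z_{a'}](z)$, which vanishes when $\omega_a+\omega_{a'}<\omega_c$.

**Step 3: Fluctuations.** Let $x\in B_h$ and $1\le\omega(\nu)<\omega_c$. By the counting fact, the coefficients of $Z^\nu-\bar Z^\nu$ at $x$ are $O(h^{s+1-\omega(\nu)})$. Since $\bar Z^\nu F^c_x$ vanishes at the base point, (8) gives
$$|L_\alpha F_x^c(0,x)|\lesssim h^{s+1-\|\alpha\|}\qquad\text{for }1\le\|\alpha\|<\omega_c .$$
Apply Lemma 8 with $q=\omega_c$ to the process $x^\circ_t$ of the model $\theta^\circ$. Using $\sqrt\tau\le h$, we get
$$F_x^c(t,x^\circ_t)=\mathcal O\big(h^s\sqrt\tau+\tau^{\omega_c/2}\big).$$
Passing from $F^c_x$ to $\chi^c$ costs another $\mathcal O(h^s\sqrt\tau)$. By (2), $h^s\sqrt\tau\le\tau^{j/2}\le\tau^{\omega_c/2}$.

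Finally, drive $\theta\in\mathcal N_j(\theta^\circ)$ and $\theta^\circ$ by the same Brownian motion. The inequalities of Burkholder and Gronwall give
$$x_t-x_t^\circ=\mathcal O\big(\sqrt\tau\cdot\tau^{(j-1)/2}\big)=\mathcal O(\tau^{j/2}).$$
This proves property 1. ∎

### A.3 Proof of Proposition 7

Let $J_t$ be the Jacobian of the stochastic flow. Define
$$C_t=\int_0^tJ_u^{-1}\,\Sigma\Sigma^\top(x_u)\,J_u^{-\top}du,\qquad G_t(x)=\sum_{\|I\|\le k}t^{\|I\|}\,V_{[I]}V_{[I]}^\top(x).$$
For a smooth vector field $B$, Itô's formula gives
$$d\big(J_t^{-1}B(x_t)\big)=\sum_{i\ge1}J_t^{-1}[V_i,B]\,dw^i+J_t^{-1}\Big([V_0,B]+\tfrac12\sum_{i\ge1}[V_i,[V_i,B]]\Big)dt.\tag{9}$$

We use the following result of Kusuoka and Stroock (1985, Theorem A.6). The smallest eigenvalue of the matrix $\big(\int_0^1W^\alpha_uW^{\alpha'}_u\,du\big)_{\|\alpha\|,\|\alpha'\|<k}$ has negative moments of every order. The next lemma follows their argument and records the smoothness it needs.

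**Lemma 11.** *Suppose that a smooth model satisfies Assumption 1 and $G_1\succeq c_0I$ everywhere. For $t\le1$, under $\mathbb P_x$, we have $C_t\succeq\Lambda^{-1}G_t(x)$ with $\Lambda=\mathcal O(1)$. The constants depend on the model only through $M$ and $c_0$.*

*Proof.* Iterating (9) gives
$$J_u^{-1}V_i(x_u)=\sum_{\|\alpha\|<k}V_{i,\alpha}(x)\,W_u^\alpha+\mathcal O(u^{k/2}).$$
The remainder involves brackets of weight at most $k+2$, hence derivatives of order at most $k+1\le s$.

The fields $V_{i,\alpha}$ come from the brackets of weight $\|\alpha\|+1$ through the substitution $\operatorname{ad}V_0\mapsto\operatorname{ad}V_0+\frac12\sum(\operatorname{ad}V_i)^2$. This substitution is invertible and preserves weights. Brownian scaling and the bound $G_t\succeq c_0t^kI$ now give
$$C_t\succeq(\mu_t-tY_t)\,G_t(x),$$
where $\mu_t>0$, $\mu_t^{-1}=\mathcal O(1)$ and $Y_t=\mathcal O(1)$, uniformly in $t$.

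Let $\varepsilon\in(0,1)$. With probability $1-O(\varepsilon^p)$, for any $p$, we have $\mu_{\varepsilon t}\ge2\sqrt\varepsilon$ and $\varepsilon Y_{\varepsilon t}\le\sqrt\varepsilon$. On that event,
$$C_t\succeq C_{\varepsilon t}\succeq\sqrt\varepsilon\,G_{\varepsilon t}\succeq\varepsilon^{k+1/2}G_t .$$
This tail bound gives all moments of $\Lambda$. ∎

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The next lemma is a form of the Hellinger-process bound of Kabanov, Liptser and Shiryaev (1986).

**Lemma 12.** *Let $P$ and $Q$ be the laws of two Markov chains $(y_m)_{m\le N}$ with the same initial law and with kernels $K$ and $K'$. Put $\eta=\sum_{m<N}\mathbb E_PH^2\big(K(y_m,\cdot),K'(y_m,\cdot)\big)$. Then $\mathrm{TV}(P,Q)\le\sqrt{2\eta}+8\eta$.*

*Proof.* Let $p_m$ and $q_m$ be the joint densities up to time $m$. Let $\sigma$ be the first $m$ with $q_m>4p_m$. Let $Q'$ follow $K'$ until time $\sigma$ and $K$ afterwards. Integrating one step at a time gives
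$$H^2(P,Q')=\sum_{m<N}\int\sqrt{p_mq_m}\,\mathbf 1\{m<\sigma\}\,H^2\big(K(y_m,\cdot),K'(y_m,\cdot)\big)\le2\eta .$$
On $\{\sigma\le N\}$ we have $dQ'\ge4\,dP$. Hence $\mathrm{TV}(Q,Q')\le Q'(\sigma\le N)\le4H^2(P,Q')$. The bound $\mathrm{TV}(P,Q')\le H(P,Q')$ completes the proof. ∎

*Proof of Proposition 7.* Constants may now depend on $\theta^\circ$, $U$ and $\psi_0$, but not on $\kappa\le1$.

**Step 1: The perturbed models are admissible.** Under (5), $b^\lambda-b^\circ=\lambda\psi U$. Under (6),
$$b^\lambda-b^\circ=\tfrac\lambda2\,\psi\,(\nabla_{V_1}U+\nabla_UV_1)+\tfrac{\lambda^2}2\,\psi\,\nabla_U(\psi U).$$
In both cases $\theta^\lambda-\theta^\circ$ is $O(\kappa)$ in $C^s$, $o(1)$ in $C^{s-1}$, and $O(h^s)=o(\tau^{(j-1)/2})$ in the supremum norm. Thus Assumption 1 holds for small $\kappa$, and Lemma 11 applies uniformly in $\lambda$ and $\tau$.

We next check Assumption 2. By Lemma 11, the Malliavin matrix of $x_{t_0}$ has uniformly bounded inverse moments. Integration by parts (Nualart 2006, Proposition 2.1.4) gives
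$$\mathbb E_x\,\partial_if(x_{t_0})=\mathbb E_x[f(x_{t_0})\,\Upsilon_i],\qquad\Upsilon_i=\mathcal O(1).$$
Let $p$ be any Gaussian mollification of the law of $x_{t_0}$ on the torus. Jensen's inequality gives $\int|\nabla p|^{d+1}p^{-d}\lesssim1$. So $p^{1/(d+1)}$ is bounded in $W^{1,d+1}$. By Morrey's inequality, the densities $p^\lambda_{t_0}(x,\cdot)$ are uniformly bounded and equicontinuous.

Under a common Brownian motion, $x_{t_0}^\lambda-x^\circ_{t_0}=\mathcal O(h^s)$ uniformly in $x$. Together with equicontinuity, this gives $p^\lambda_{t_0}\to p^\circ_{t_0}$ uniformly. Hence $\theta^1\in\mathcal N_j(\theta^\circ)$ for small $\tau$. Doeblin's contraction also gives $\mathrm{TV}(\Pi^1,\Pi^\circ)\to0$.

**Step 2: Rescaling one transition.** Rescale the interval $[0,\tau]$ to $[0,1]$. The fields of $\theta^\circ$ become $A_0=\tau V_0$ and $A_i=\sqrt\tau V_i$, with brackets $A_{[I]}=\tau^{\|I\|/2}V_{[I]}$.

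Call a $\tau$-dependent function $c$ *tame* if $|\partial^\nu c|\le C_\nu\tau^{-|\nu|/2}$ for every $\nu$. Call a vector field tame if it equals $\sum_{\|I\|\le k}c_IA_{[I]}$ with tame $c_I$.

By the Hörmander condition, every smooth periodic field is a smooth combination of the $V_{[I]}$ with $\|I\|\le k$. So $A_{[I]}$ is tame for every $I$. Differentiation along $A_0$ or along a tame field preserves tame functions. By the Jacobi identity, the bracket of a tame field with $A_0$ or with another tame field is therefore tame.

The function $\bar\psi=\psi_0((\cdot-z)/h)$ is tame because $h\ge\sqrt\tau$. The fields of $\theta^\lambda$ are $A_i^\lambda=A_i+\lambda\epsilon B_i$, where the nonzero $B_i$ are as follows:

- under (5), $\epsilon=\kappa h^s\tau^{1-j/2}$ and $B_0=\bar\psi\,\tau^{j/2}U$;
- under (6), $\epsilon=\kappa h^s\tau^{(1-j)/2}$, $B_1=\bar\psi\,\tau^{j/2}U$ and $B_0=-\frac12(A_1\bar\psi)\,\tau^{j/2}U$.

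In both cases the $B_i$ are tame and vanish at distance more than $h$ from $z$. Moreover,
$$N\epsilon^2h^d=\kappa^2,\qquad\epsilon\to0.\tag{10}$$

Each perturbed bracket $A^\lambda_{[I]}$ differs from $A_{[I]}$ by $\epsilon$ times a tame field. Fix a starting point $x$, and let $G=G_\tau(x)$ be computed for $\theta^\circ$. Since $|G^{-1/2}A_{[I]}(x)|\le1$ for $\|I\|\le k$, we obtain
$$G^{-1/2}\,G^\lambda_\tau(x)\,G^{-1/2}=I+O(\epsilon).\tag{11}$$

**Step 3: Information in one transition.** Let $(X_u)_{u\le1}$ be the time-rescaled process under $\theta^\lambda$, with Jacobian $J_u$. For a tame field $B$, put $Y_u^B=G^{-1/2}J_u^{-1}B(X_u)$.

By (9) and Step 2, the processes $Y^{A_{[I]}}$ with $\|I\|\le k$ solve a closed linear Itô system with bounded initial values. Its coefficients are tame functions of $X_u$. Equivalently, they are uniformly smooth bounded functions of $(X_u-x)/\sqrt\tau$, which itself solves an equation with uniformly smooth bounded coefficients. The standard moment estimates for such systems show that $Y_u^B$ is bounded in every Malliavin–Sobolev norm $\|\cdot\|_{1,p}$, uniformly in $u,x,\lambda,\tau$.

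Define
$$\Gamma=\sum_{i\ge1}\int_0^1Y_u^{A_i^\lambda}\big(Y_u^{A_i^\lambda}\big)^\top du,\qquad \Delta=\epsilon\sum_{i\ge0}\int_0^1Y_u^{B_i}\circ dw^i_u .$$
The matrix $\Gamma$ is $G^{-1/2}C_\tau G^{-1/2}$. By Lemma 11 and (11), $\Gamma^{-1}=\mathcal O(1)$. Differentiating the inverse then gives $\|\Gamma^{-1}\|_{1,p}\le C_p$.

Write $\Delta$ in Itô form. Its integrands and their Malliavin derivatives vanish unless $X_u$ is within distance $h$ of $z$. Since $X_u-x=\mathcal O(\sqrt\tau)=\mathcal O(h)$, the inequalities of Hölder and Markov give
$$\|\Delta\|_{1,p}\le C_p\,\epsilon\,\ell(x),\qquad\ell(x)=\big(1+\operatorname{dist}_{\mathbb T^d}(x,z)/h\big)^{-d}.$$

Variation of constants gives $\partial_\lambda X_1=J_1G^{1/2}\Delta$. The Malliavin derivative of $X_1$ is $\mathsf D^i_uX_1=J_1G^{1/2}Y_u^{A_i^\lambda}$. The direction
$$\mathsf h_u^i=\big(Y_u^{A_i^\lambda}\big)^\top\Gamma^{-1}\Delta$$
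therefore satisfies $\langle\mathsf DX_1,\mathsf h\rangle=\partial_\lambda X_1$. Let $\delta(\mathsf h)$ be its Skorokhod integral. For smooth bounded $f$ with bounded derivatives,
$$\partial_\lambda\mathbb Ef(X_1)=\mathbb E[f(X_1)\,\delta(\mathsf h)],\qquad\|\delta(\mathsf h)\|_2\le\|\mathsf h\|_{1,2}\lesssim\epsilon\,\ell(x).$$

Take $f$ to be a translated Gaussian kernel. By Cauchy–Schwarz, every Gaussian mollification of the law of $X_1$ has Fisher information in $\lambda$ at most $\|\delta(\mathsf h)\|_2^2$. Integrate over $\lambda$, and remove the mollification by lower semicontinuity of $H$. The two transition kernels on $\mathbb R^d$ then satisfy
$$H^2\big(K^\circ_\tau(x,\cdot),K^1_\tau(x,\cdot)\big)\lesssim\epsilon^2\ell(x)^2 .$$

**Step 4: The whole trajectory.** The stationary density is bounded and $\int\ell^2\lesssim h^d$. By (10), the quantity $\eta$ of Lemma 12 is $\lesssim N\epsilon^2h^d=\kappa^2$. The initial laws differ by $o(1)$, by Step 1. The total variation distance between the two data laws is thus at most $C\kappa+o(1)$. This is at most $1/2$ for small $\kappa$ and $\tau$. ∎

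## Appendix B: Detailed Proofs of Section 3.3

### B.1 Proofs of Theorems 1 and 2

Put $\delta b=\hat b-b^*$ and $\delta D=\hat D-D^*$. Since $s\ge2$, the polynomial $D^*$ has the same value and gradient at $z$ as $D$. Expand
$$\delta D=\sum_{a,a'\ge1}\delta^{aa'}Z_aZ_{a'}^\top .$$

At any bandwidth $h$, the polynomials of Proposition 6 have bounded coefficients in $u=(x-z)/h$. For a product of two of them,
$$(\mathcal A_{\hat g}-\mathcal A_{g^*})(\chi^a\chi^{a'})=2\,\nabla_y\chi^a(x;0,0)^\top\,\delta D(x)\,\nabla_y\chi^{a'}(x;0,0).$$
By property 2, this function has the same value and gradient at $z$ as $2\delta^{aa'}$. By property 1, the product fluctuates as $\mathcal O(\tau^{(\omega_a+\omega_{a'})/2})$ on $B_{h_{j-1}}\supset B_{h_j}$. Proposition 5, with $i=j$ and with $i=j-1$, gives
$$|\delta^{ac}(z)|+h_j|\nabla\delta^{ac}(z)|=\mathcal O(\rho_j)\qquad\text{if }\omega_c=j,\tag{12}$$
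$$\delta^{aa'}(z)=\mathcal O(\rho_{j-1})\qquad\text{if }\omega_a+\omega_{a'}\ge j.\tag{13}$$

The covector $\xi$ is a bounded combination of the $\zeta^c(z)$ with $\omega_c=j$. It suffices to treat one such $c$. Since $\delta D\,\zeta^c=\sum_a\delta^{ac}Z_a$, the bound (12) proves Theorem 2.

Now apply Proposition 5 to $\chi^c$ with $i=j-1$. At the point $z$ it gives
$$\zeta^c\cdot\delta b+\delta D:\nabla^2f^c=\mathcal O(\rho_{j-1}).\tag{14}$$
Every model is $1$-regular, so Theorem 2 gives $\delta D(z)=\mathcal O(\rho_1)$. With (14), this proves the bound for $\hat b$.

The left side of (14) also equals $\zeta^c\cdot(\hat v-v)+\nabla\cdot(\delta D\,\nabla f^c)$ at $z$. Since $Z_{a'}f^c(z)=\mathbf 1\{a'=c\}$, we have at $z$
$$\nabla\cdot(\delta D\,\nabla f^c)=\sum_{a,a'}\delta^{aa'}Z_aZ_{a'}f^c+\sum_a\big(Z_a\delta^{ac}+\delta^{ac}\,\nabla\cdot Z_a\big).$$
By property 3, only terms with $\omega_a+\omega_{a'}\ge j$ remain in the first sum. That sum is therefore $\mathcal O(\rho_{j-1})$ by (13). The second sum is $\mathcal O(\rho_j/h_j)$ by (12). This proves Theorem 1. ∎

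### B.2 Proof of Theorem 3

Choose a bracket $U$ of weight $j$ with $\xi\cdot U(z)\ne0$. If $j=1$, relabel the columns so that $U=V_1$. If $j\ge2$, relabel them so that $V_1(z)\neq0$. This is possible because $D^\circ$ has constant rank near $z$, and rank zero would contradict the Hörmander condition. In this second case $\xi\cdot V_1(z)=0$.

Choose $\psi_0$ with $\psi_0(0)=1$ and $V_1(z)\cdot\nabla\psi_0(0)\neq0$.

Under (5), the quantity $\xi\cdot v(z)$ changes by $\kappa\rho_{j-1}\,\xi\cdot U(z)$. Under (6), using (3), the changes at $z$ are
$$(D^1-D^\circ)\xi=\tfrac12\psi\big[(\xi\cdot U)V_1+(\xi\cdot V_1)U\big]+O(\rho_j^2),$$
$$\xi\cdot(v^1-v^\circ)=-\tfrac12\big[(V_1\psi)(\xi\cdot U)+(U\psi)(\xi\cdot V_1)\big]+O(\rho_j).$$
In each bracket, the second term equals the first when $j=1$ and vanishes when $j\ge2$. The two changes are thus of exact order $\rho_j$ and $\rho_j/h_j$.

By Proposition 7, each perturbed model lies in $\mathcal N_j(\theta^\circ)$ and its data law is within total variation $1/2$ of that of $\theta^\circ$. By Le Cam's two-point argument, under one of the two models any estimator errs by at least half the separation with probability at least $1/4$. The three separations give the stated bounds. ∎

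### B.3 Proof of Corollary 4

If $E_1$ is not involutive, then $E_2(z)\ne E_1(z)$. If it is involutive, then $E_2=E_1$ near $z$, and we claim that $E_3(z)\neq E_1(z)$. Otherwise $E_3=E_1$ near $z$. The sections of $E_1$ would then be closed under brackets with $V_0,\dots,V_r$. This would force $E_k=E_1$, contradicting $r<d$.

In both cases, therefore, $\theta^\circ$ is $j$-regular for large $M$, we have $E_{j-1}=E_1$, and some covector $\xi$ has weight $j$.

For the lower bound, use (6). The perturbed range contains $V_1+\psi U$, whose pairing with $\xi$ at $z$ has exact order $\rho_j$. The two projections thus differ by $\gtrsim\rho_j$, and the two-point argument applies.

For the upper bound, let $P^\circ$ be the projection for $\theta^\circ$. Then $\|P-P^\circ\|\lesssim\tau^{(j-1)/2}$. Theorem 2, at levels $j$ and $1$, gives at the point $z$
$$\hat D(I-P)=(\hat D-D)(I-P^\circ)+(\hat D-D)(P^\circ-P)=\mathcal O\big(\rho_j+\tau^{(j-1)/2}\rho_1\big)=\mathcal O(\rho_j).$$
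Since $\hat D-D=\mathcal O(\rho_1)$, the $r$-th largest eigenvalue $\lambda_r(\hat D)$ is bounded below outside an event of probability $O(\tau^p)$, for every $p$. Outside that event,
$$\|\hat P-P\|=\|\hat P(I-P)\|\le\frac{\|\hat D(I-P)\|}{\lambda_r(\hat D)} .$$
On the exceptional event, $\|\hat P-P\|\le1$. Hence $\mathbb E\|\hat P-P\|^2\lesssim\rho_j^2$. ∎
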